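\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\BB}{\mathcal B}
\newcommand{\NN}{\mathcal N}
\newcommand{\FF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\mus}{\mu^\star}
\newcommand{\tell}{\tilde\ell}

\title{Multiobjective turnpikes and predictive control\\
via asymptotic exactness of weighted sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

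\begin{document}
\maketitle

\begin{abstract}
We study discrete-time optimal control with several possibly nonconvex stage costs, under compact constraints, reachability and local controllability. Strict dissipativity of a weighted sum of the costs directly describes only the minimisers of that sum. We show that it also governs the efficient solutions that minimise no weighted sum. Suppose that an equilibrium is supported by some weight, and that strict dissipativity in state and input holds for every such weight. Then all efficient solutions with mean cost near the cost of the equilibrium have the turnpike property. If the supporting weight is unique, their weighted-sum suboptimality in \emph{total} cost vanishes as the horizon $N$ grows and their mean cost approaches that of the equilibrium. Uniqueness is necessary if this is to hold regardless of telescoping terms in the costs. Under the same uniqueness condition, multiobjective model predictive control without terminal conditions is practically asymptotically stable and approximately efficient for long horizons, whichever of these solutions is selected in each step. For smooth nondegenerate data the turnpike is exponential. Under an additional rank condition the suboptimality is $O(1/N)$, and this rate is sharp.
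\end{abstract}

\section{Introduction}

The theory of economic model predictive control (MPC) with one cost function rests on a well understood chain of arguments. Strict dissipativity and controllability keep optimal trajectories near an equilibrium, the turnpike. This in turn makes MPC without terminal conditions practically stable and approximately optimal \cite{Gruene2013,GS2014}.

With several cost functions, the optimal trajectory is replaced by a set of efficient (Pareto-optimal) ones, and the controller must select one of them in each step. Stability and performance are known for economic schemes with terminal conditions, in which each selection is constrained by the preceding one \cite{Stieler,EGKS,Kruegel}. There are also results for stabilising costs \cite{GS2019} and for utopia tracking with a terminal constraint \cite{Zavala}. For economic costs, removing the terminal conditions has proved difficult, see \cite[Chapter 5]{Stieler}.

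For this reason Gr\"une, Kr\"ugel and M\"uller \cite{GKM} turned to the weighted sums $\ell_\mu=\sum_i\mu_i\ell_i$ of the stage costs and gave conditions for their strict dissipativity. As they point out, weighted sums miss some efficient solutions of nonconvex problems. Their approach therefore leaves open how much is lost, and whether dissipativity of $\ell_\mu$ says anything about the solutions that are missed, or about MPC schemes that use them.

In this paper we answer these questions for problems with compact constraints, at an equilibrium that is reachable and locally controllable. We say that a weight supports the equilibrium if no closed trajectory through it has a smaller weighted mean cost. Efficient solutions can stay arbitrarily long and arbitrarily close to the equilibrium only if such a weight exists (Proposition \ref{prop:nec}). Assuming that one exists, and that strict dissipativity in state and input holds for all supporting weights, we obtain the following results for the efficient solutions with mean cost near that of the equilibrium.
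\begin{itemize}
\item They all have the turnpike property (Theorem \ref{thm:turnpike}).
\item If the supporting weight is unique, they are asymptotically optimal for weighted sums, in total and not merely in mean cost. Otherwise this fails after adding a suitable telescoping term to the costs (Theorem \ref{thm:exact}).
\item If the supporting weight is unique, MPC without terminal conditions is practically stable and approximately efficient for \emph{every} selection among them (Theorem \ref{thm:mpc}). This covers Chebyshev and $\eps$-constraint scalarisations (Corollary \ref{cor:scal}).
\item For smooth nondegenerate data the turnpike is exponential. Under a rank condition the error of the weighted sum is $O(1/N)$ (Theorem \ref{thm:smooth}).
\end{itemize}
If strict dissipativity in state and input holds for all weights, and the controllability assumptions hold at all optimal equilibria, the turnpike theorem covers the whole Pareto front. The front then becomes asymptotically convex if different weights have different optimal equilibria (Corollary \ref{cor:all}).

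The main idea is that a long stay near the equilibrium allows the objectives to be traded against each other at fixed rates, almost without loss. Improving a weighted sum anywhere on the horizon can then be converted into improving every objective. We construct these trades with a partition theorem of Stromquist and Woodall \cite{SW}.

There are related ideas for static separable problems. The Shapley--Folkman theorem bounds their duality gap independently of the number of summands \cite{AE}. In smooth exchange economies, Anderson \cite{Anderson} obtains a faster rate by choosing prices that minimise the gap. In optimal control, the closest result we know is the linear turnpike theorem of Tr\'elat \cite{Trelat}. It treats smooth problems with prescribed integrals, assumes a unique normal extremal, and gives a turnpike estimate with an additional term inversely proportional to the horizon. Economic MPC without terminal conditions is analysed in \cite{RKA} for constraints on moving averages, which involve past outputs. We are not aware of earlier results on a vanishing total gap in our setting, or on stability under arbitrary selection.

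Section \ref{sec:setting} fixes the setting. Section \ref{sec:cont} treats the turnpike property and exactness for continuous data, Section \ref{sec:mpc} treats MPC, and Section \ref{sec:smooth} gives rates for smooth data. Examples follow the results whose assumptions they test. Section \ref{sec:con} closes with the remaining limitations.

\section*{Notation}
We write $|\cdot|$ for the Euclidean norm and $\BB_\eta(z)$ for the closed ball. Cost vectors in $\R^s$ carry the maximum norm $\|\cdot\|$ and are compared componentwise, and $\one=(1,\dots,1)$. Weights lie in $\Delta=\{\mu\in\R^s\mid\mu\ge0,\ \sum_i\mu_i=1\}$ and carry the norm $|\cdot|_1$. Neighbourhoods of weights are relative to $\Delta$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ of comparison functions are the usual ones.

\section{Setting and preliminaries}\label{sec:setting}

Let $\Y\subset\R^n\times\R^m$ be compact, with projection $\X$ onto $\R^n$. Let $f:\Y\to\R^n$ and $\ell=(\ell_1,\dots,\ell_s):\Y\to\R^s$ be continuous, where $s\ge2$, and put $\ell_\mu=\mu\cdot\ell$. A \emph{trajectory} of length $N$ is a sequence $\pi=(z_0,\dots,z_{N-1})$ with
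\[ z_k=(x_k,u_k)\in\Y,\qquad x_{k+1}=f(z_k),\qquad x_N\in\X .\]
Its cost is $J(\pi)=\sum_{k<N}\ell(z_k)$ and its mean cost is $J(\pi)/N$. We denote the piece $(z_a,\dots,z_{b-1})$ by $\pi[a,b)$.

A \emph{competitor} of $\pi$ is a trajectory with the same initial state and length. We call $\pi$ \emph{weakly efficient} if no competitor $\pi'$ satisfies $J(\pi')<J(\pi)$. Efficient trajectories \cite{Ehrgott} are weakly efficient, so our results apply to them.

\begin{definition}
The \emph{excess} of $\pi$ for a weight $\mu$ and the \emph{gap} of $\pi$ are
\[ e_\mu(\pi)=\mu\cdot J(\pi)-\min_{\pi'}\mu\cdot J(\pi'),\qquad
g(\pi)=\min_{\mu\in\Delta}e_\mu(\pi),\]
where $\pi'$ ranges over the competitors. A weight attaining $g(\pi)$ is a \emph{best weight} of $\pi$. If $e_\mu(\pi)=0$, we call $\pi$ \emph{$\mu$-optimal}.
\end{definition}

Thus weighted sums find exactly the trajectories with $g=0$. Note that the gap is not divided by $N$. For a fixed initial state and length, let $\mathcal A$ be the convex hull of all cost vectors, and $\FF_\mu$ the convex hull of those of the $\mu$-optimal trajectories. By Carath\'eodory's theorem, each point of $\FF_\mu$ is a convex combination of $s$ such vectors.

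\begin{lemma}\label{lem:minimax}
Every point of $\mathcal A$ lies above a point of some $\FF_\mu$. If $\mu$ is a best weight of $\pi$, there is $y\in\FF_\mu$ with $y\le J(\pi)-g(\pi)\one$. Hence, if $\pi$ is weakly efficient and some competitor has cost at most $y+r\one$, then $g(\pi)\le r$.
\end{lemma}
\begin{proof}
For $y^0\in\mathcal A$ let $g=\min_{\mu}\max_{y\in\mathcal A}\mu\cdot(y^0-y)\ge0$ be attained at $\mu$. The minimax theorem gives $y\in\mathcal A$ with $y\le y^0-g\one$. Then $\mu\cdot y\le\mu\cdot y^0-g=\min_{y'\in\mathcal A}\mu\cdot y'$, so $y\in\FF_\mu$. Taking $y^0=J(\pi)$ gives the remaining claims.
\end{proof}

Let $z^e=(x^e,u^e)\in\Y$ be an equilibrium, that is, $f(z^e)=x^e$, and put $y^e=\ell(z^e)$. We call $\pi$ \emph{$\delta$-close} if $\|J(\pi)/N-y^e\|\le\delta$. This condition concerns only the mean cost. A \emph{loop} is a trajectory from $x^e$ to $x^e$.

\begin{definition}
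(i) The system is \emph{strictly dissipative} for $\mu$ at $z^e$ if there are a bounded function $\lambda:\X\to\R$ and $\alpha\in\mathcal K_\infty$ with
\[ \tell(z):=\ell_\mu(z)-\ell_\mu(z^e)+\lambda(x)-\lambda(f(z))\ge\alpha(|z-z^e|)\]
for all $z=(x,u)\in\Y$ with $f(z)\in\X$. It is \emph{dissipative} if this holds with $\alpha=0$.

(ii) A weight $\mu$ \emph{supports} $z^e$ if $\mu\cdot J(\gamma)\ge T\ell_\mu(z^e)$ for all $T$ and all loops $\gamma$ of length $T$. The set of these weights is denoted by $W$.
\end{definition}

The strict notion in (i) is called strict $(x,u)$-dissipativity in \cite{GKM}. The set $W$ is compact and convex, and it contains every weight for which the system is dissipative at $z^e$. We use two assumptions.
\begin{itemize}
\item[(C)] There is $M\in\mathbb N$ such that every $x\in\X$ can be steered to $x^e$ in $M$ steps. Moreover, for each $\kappa>0$ there is $\eta>0$ such that any two points of $\BB_\eta(x^e)$ are joined by a trajectory of length $M$ in $\BB_\kappa(z^e)$.
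\item[(D)] $W\neq\emptyset$, and the system is strictly dissipative at $z^e$ for each $\mu\in W$.
\end{itemize}
The next proposition derives (D) from the kind of conclusion obtained in \cite{GKM}.

\begin{proposition}\label{prop:D}
(i) Suppose that for every $\mu\in\Delta$ the system is strictly dissipative at an equilibrium $z_\mu$ satisfying (C). Then (D) holds at each of these equilibria $z^e$, with $W=\{\mu\mid z_\mu=z^e\}$.

(ii) Suppose that (C) holds, that $z^e\in\operatorname{int}\Y$, and that $f,\ell$ are $C^1$ near $z^e$ with controllable linearisation. Put $h(z)=x-f(z)$ and assume
\begin{equation}\label{eq:rank}
\operatorname{rank}\begin{pmatrix}Dh(z^e)\\ D\ell(z^e)\end{pmatrix}=n+s-1 .
\end{equation}
Then $W$ has at most one element. In particular, strict dissipativity at $z^e$ for a single weight $\mus$ implies (D) with $W=\{\mus\}$.
\end{proposition}
\begin{proof}
Let $\mu\in W$. If an equilibrium $z$ can be visited by a loop, then waiting there for a long time shows that $\ell_\mu(z)\ge\ell_\mu(z^e)$. In (i) this applies to $z_\mu$, which is the unique minimiser of $\ell_\mu$ among all equilibria. Hence $z_\mu=z^e$. The converse inclusion follows from dissipativity.

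In (ii) it applies to all equilibria near $z^e$. By controllability, $Dh(z^e)$ has full row rank. So there is a Lagrange multiplier $\nu$ such that $(\nu,\mu)$ lies in the left kernel of the matrix in \eqref{eq:rank}. This kernel has dimension one, which determines $\mu\in\Delta$.
\end{proof}

For $s=2$ and $W\ne\emptyset$, condition \eqref{eq:rank} says only that $z^e$ is not a critical point of both costs on the manifold of equilibria.

We now fix conventions for the proofs. Subtracting a constant from $\ell$, we assume $y^e=0$. Let $B=\max\|\ell\|$, and let $\omega(\eta)$ be the maximum of $\|\ell\|$ on $\Y\cap\BB_\eta(z^e)$. An index $k$ is \emph{$\eta$-quiet} if $z_k\in\BB_\eta(z^e)$. An \emph{$(\eta,L)$-window} consists of $L+1$ consecutive $\eta$-quiet indices.

Doubling $M$ and waiting at $z^e$, we obtain the following from (C). For each $\kappa>0$ there is $\eta(\kappa)\in(0,\kappa]$ with $M\omega(\eta(\kappa))\le\kappa$ such that any two points of $\BB_{\eta(\kappa)}(x^e)$ are joined, in any prescribed number of at least $M$ steps, by a trajectory in $\BB_\kappa(z^e)$ with $\|J\|\le\kappa$. We call such a trajectory a \emph{$\kappa$-link}.

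If the system is strictly dissipative for $\mus$, summation gives
\begin{equation}\label{eq:sum}
\sum_{a\le k<b}\alpha(|z_k-z^e|)\le\mus\cdot J(\pi[a,b))+\lambda(x_a)-\lambda(x_b).
\end{equation}
Applied to links, this shows that $\lambda$ varies by at most $\kappa$ on $\BB_{\eta(\kappa)}(x^e)$. With $\Lambda=\sup|\lambda|$, it also shows that the number $b_\eta$ of indices that are not $\eta$-quiet satisfies
\begin{equation}\label{eq:count}
b_\eta\le\frac{\mus\cdot J(\pi)+2\Lambda}{\alpha(\eta)},\qquad
\|J(\pi)\|\le Bb_\eta+N\omega(\eta).
\end{equation}
Consequently, along any sequence of trajectories with $N\to\infty$,
\begin{equation}\label{eq:mean}
\limsup\,\mus\cdot J(\pi)/N\le0\quad\Longrightarrow\quad J(\pi)/N\to0 .
\end{equation}

Let $\Gamma_\eta$ be the set of loops in $\BB_\eta(z^e)$, where $\eta=\infty$ is allowed. Let $\mathcal C_\eta$ be the closed convex cone generated by $J(\Gamma_\eta)$ and $\R^s_{\ge0}$. Approximating coefficients by rationals and concatenating loops, we find for each $d\in\mathcal C_\eta$ and $\kappa>0$
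\begin{equation}\label{eq:rational}
\gamma\in\Gamma_\eta\ \text{ and }\ Q\in\mathbb N\quad\text{with}\quad J(\gamma)/Q\le d+\kappa\one .
\end{equation}

Finally, the theorem of Stromquist and Woodall \cite{SW} states that for $r$ non-atomic probability measures on an interval and $t\in[0,1]$, some union of at most $r$ intervals has measure $t$ for each of them. Let $\varphi:[0,T]\to\R^s$ be bounded and measurable. We apply the theorem to the measures with densities proportional to $1$ and to $\varphi_i+c$, with $c$ large. This gives a union $A$ of at most $s+1$ intervals such that
\begin{equation}\label{eq:SW}
\int_A\varphi=t\int_0^T\varphi .
\end{equation}

\section{Results for continuous data}\label{sec:cont}

\subsection{A necessary condition}

We first show that weights cannot be avoided, however the efficient solutions are computed.

\begin{proposition}\label{prop:nec}
Assume (C). If for all $\eta$ and $L$ some weakly efficient trajectory has an $(\eta,L)$-window, then $W\ne\emptyset$. If, in addition, every state can be reached from $x^e$ in $M$ steps, then the system is dissipative at $z^e$ for each $\mu\in W$.
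\end{proposition}
\begin{proof}
Suppose $W=\emptyset$. Then the dual cone of $\mathcal C_\infty$ is $\{0\}$, so $\mathcal C_\infty=\R^s$. By \eqref{eq:rational} there is a loop with $J\le-4\cdot\one$, of length $T$, say. Let $L=T+2M$, and choose $\eta\le\eta(1)$ with $L\omega(\eta)\le1$. We replace $L$ steps of an $(\eta,L)$-window by this loop and two $1$-links. Every cost decreases by at least $1$, which contradicts weak efficiency.

For the last claim we use the required supply of \cite{Willems}. Let $\lambda(x)$ be the infimum of $\mu\cdot J$ over all trajectories from $x^e$ to $x$. Then $|\lambda|\le MB$ and $\lambda(f(z))\le\lambda(x)+\ell_\mu(z)$.
\end{proof}

\subsection{Exchanging costs at an equilibrium}

Throughout this subsection we assume (C) and (D). We put
\[ W^*=\{d\in\R^s\mid\mu\cdot d\ge0\ \text{ for all }\mu\in W\}.\]
The following lemma is the main tool of the paper. When $W$ is a single weight, $W^*$ is a half-space, and any bounded trade at the rates given by this weight can be realised.

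\begin{lemma}[Exchange]\label{lem:exchange}
For all $R,\kappa>0$ there are $\eta>0$ and $L\in\mathbb N$ with the following property. If $\pi$ has an $(\eta,L)$-window and $d\in W^*$ satisfies $\|d\|\le R$, then $\pi$ has a competitor $\pi'$ with
\[ J(\pi')\le J(\pi)+d+\kappa\one .\]
\end{lemma}
\begin{proof}
\emph{Step 1: $\mathcal C_\eta=W^*$ for every $\eta>0$.} By the bipolar theorem it suffices to show that a weight $\mu$ with $\mu\cdot J\ge0$ on $\Gamma_\eta$ belongs to $W$. Suppose it does not, and let $\mus$ be the point of $W$ nearest to $\mu$. Put $\eta'=\eta(\min\{\eta,1\})$.

Consider a loop $\gamma$ with $b\ge1$ indices that are not $\eta'$-quiet. It has at most $b+1\le2b$ maximal runs of $\eta'$-quiet indices. After its last step is removed, each run is closed by two links to a loop in $\Gamma_\eta$. Hence each run has $\mu\cdot J\ge-2-B$. Together with \eqref{eq:sum}, this gives
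\[ \mu\cdot J(\gamma)\ge-b(4+3B),\qquad \mus\cdot J(\gamma)\ge b\,\alpha(\eta').\]
Both inequalities also hold for $b=0$. Therefore $(1-\tau)\mus+\tau\mu\in W$ for small $\tau>0$, contrary to the choice of $\mus$.

\emph{Step 2: for $d\in W^*$ and $\kappa>0$, some loop has cost at most $d+\kappa\one$.} Let $\kappa'=\kappa/(3s+5)$ and $\eta=\eta(\kappa')$. By Step 1 and \eqref{eq:rational} there are $\gamma\in\Gamma_\eta$ and $Q$ with $J(\gamma)/Q\le d+\kappa'\one$. Apply \eqref{eq:SW} with $t=1/Q$ to the step function $\varphi(\tau)=\ell(z_{\lfloor\tau\rfloor})$ of $\gamma$.

Rounding the endpoints of $A$ down yields at most $s+1$ pieces of $\gamma$. Their total cost is within $2(s+1)\kappa'$ of $J(\gamma)/Q$, and they start and end in $\BB_\eta(x^e)$. At most $s+2$ links join them into a loop. Its cost is at most $d+(3s+5)\kappa'\one$.

\emph{Step 3.} Put $\kappa'=\kappa/5$ and choose a finite $\kappa'$-net of $\{d\in W^*\mid\|d\|\le R\}$. For each point of the net, take a loop from Step 2 with accuracy $\kappa'$. By waiting at $z^e$ we give these loops a common length $L-2M$. Choose $\eta\le\eta(\kappa')$ with $L\omega(\eta)\le\kappa'$. We replace the first $L$ steps of the window by a link, the appropriate loop and another link. The net, the loop, the two links and the removed piece each contribute an error of at most $\kappa'$.
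\end{proof}

\begin{lemma}\label{lem:piece}
For all $T\in\mathbb N$ and $\kappa>0$ there are $\delta>0$ and $N_0$ with the following property. Let $\pi$ be weakly efficient, $\delta$-close and of length $N\ge N_0$. If a competitor $\pi'$ differs from $\pi$ only within $T$ consecutive steps, then $\mu\cdot(J(\pi)-J(\pi'))\le\kappa$ for some $\mu\in W$.
\end{lemma}
\begin{proof}
Take $\eta,L$ from Lemma \ref{lem:exchange} for the radius $2BT+\kappa$ and the accuracy $\kappa/2$. For small $\delta$ and large $N$, \eqref{eq:count} shows that $\pi$ has an $(\eta,L)$-window outside the $T$ steps. It is also a window of $\pi'$. If the claim fails, then $d=J(\pi)-J(\pi')-\kappa\one$ lies in $W^*$. Applying Lemma \ref{lem:exchange} to $\pi'$ gives a competitor with cost at most $J(\pi)-\frac\kappa2\one$, a contradiction.
\end{proof}

The next lemmas concern weights near $W$. For these weights no dissipativity is assumed.

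\begin{lemma}\label{lem:window}
For all $E,\eta>0$ and $L\ge0$ there are $T\in\mathbb N$ and a neighbourhood $\NN$ of $W$ with the following property. If $\mu\in\NN$ and two trajectories of equal length have $e_\mu\le E$, then any $T$ consecutive indices contain a common $(\eta,L)$-window of both.
\end{lemma}
\begin{proof}
Since $W$ is compact, it suffices to treat weights near one $\mus\in W$. Put $\eta_0=\eta(1)$ and $C_1=MB+1+E+2\Lambda$. Let $r\ge2(C_1+1)/\alpha(\eta)$ be an integer, and let $T\ge\max\{2M,(r+1)(L+1)\}$. Suppose that
\[ \theta:=B|\mu-\mus|_1\le\min\{\alpha(\eta_0),1/T\}.\]

Let $e_\mu(\pi)\le E$ and $a+T\le N$. Let $b$ be the first index in $[a+T,N]$ with $x_b\in\BB_{\eta_0}(x^e)$, or $b=N$ if there is none. We can replace $\pi[a,b)$ by steering to $x^e$ and then linking to $x_b$, or waiting at $z^e$ in the second case. Hence $\mu\cdot J(\pi[a,b))\le MB+1+E$, and \eqref{eq:sum} gives
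\[ \sum_{a\le k<b}\bigl(\alpha(|z_k-z^e|)-\theta\bigr)\le C_1 .\]
The terms with $k\ge a+T$ are nonnegative. So at most $(C_1+1)/\alpha(\eta)$ indices in $[a,a+T)$ fail to be $\eta$-quiet. For two trajectories there are at most $r$ such indices, and one of $r+1$ disjoint blocks of length $L+1$ contains none.
\end{proof}

\begin{lemma}[Mixing]\label{lem:mix}
For each $\kappa\in(0,1]$ there are $R>0$ and a neighbourhood $\NN$ of $W$ with the following property. For all initial states and lengths, all $\mu\in\NN$ and all $y\in\FF_\mu$, there is a trajectory $\pi$ with $e_\mu(\pi)\le\kappa$ and $\|J(\pi)-y\|\le R$.
\end{lemma}
\begin{proof}
Let $q=2s+2$ and $\kappa'=\kappa/(4qs)$. Take $T$ and $\NN$ from Lemma \ref{lem:window} for $E=1$, $\eta=\eta(\kappa')$ and $L=M$, and put $R_1=2Bq(2T+M)$. We claim that for competitors $\pi^0,\pi^1$ with $e_\mu\le1$ and for $t\in[0,1]$, there is a competitor $\pi$ with
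\begin{equation}\label{eq:two}
e_\mu(\pi)\le e_\mu(\pi^0)+e_\mu(\pi^1)+\kappa/s,\qquad
\|J(\pi)-tJ(\pi^1)-(1-t)J(\pi^0)\|\le R_1 .
\end{equation}
Since $y$ is a convex combination of $s$ cost vectors of $\mu$-optimal trajectories, $s-1$ applications of the claim prove the lemma with $R=sR_1$.

If $N<2T$, take $\pi=\pi^0$. Otherwise let $r=\lfloor N/T\rfloor$. For $2\le i\le r$, let $k_i$ be the first index of a common window contained in $[(i-1)T,iT)$. Put $k_1=0$ and $k_{r+1}=N$. The sections $[k_i,k_{i+1})$ have length at most $2T$. Let $\varphi^0,\varphi^1$ be the step functions of the stage costs, and choose $A$ by \eqref{eq:SW} for $\varphi^1-\varphi^0$.

On the $i$-th section, let $\pi$ follow $\pi^1$ if $k_i\in A$ and $\pi^0$ otherwise. Whenever this choice changes, replace the first $M$ steps of the new section by a $\kappa'$-link. There are at most $q$ changes, because $A$ has at most $q$ endpoints. The step function of $\pi$ equals $\varphi^1$ on $A$ and $\varphi^0$ off $A$, except on at most $q$ sections and $q$ links. This proves the second inequality in \eqref{eq:two}.

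Construct $\bar\pi$ in the same way, with the opposite choice on each section. Each change replaces two quiet pieces of length $M$ by two links. Therefore
\[ \|J(\pi)+J(\bar\pi)-J(\pi^0)-J(\pi^1)\|\le4q\kappa'=\kappa/s .\]
Since $e_\mu(\bar\pi)\ge0$, the first inequality in \eqref{eq:two} follows.
\end{proof}

\begin{lemma}\label{lem:best}
There is $R_0$ with the following property. For each neighbourhood $\NN$ of $W$ there are $\delta>0$ and $N_0$ such that every weakly efficient $\delta$-close trajectory of length $N\ge N_0$ has all its best weights in $\NN$ and satisfies $g\le R_0$.
\end{lemma}
\begin{proof}
We may assume that $\NN$ is open. For each $\mu\notin\NN$ some loop has $\mu\cdot J<0$, and by compactness finitely many loops suffice for all these weights. Steering to $x^e$ and repeating a loop gives
\[ \min_{\pi'}\mu\cdot J(\pi')\le C-cN\qquad\text{for all }\mu\notin\NN,\]
with $C,c>0$ independent of $\mu$ and of the initial state. On the other hand, let $\mu$ be a best weight of a $\delta$-close $\pi$, and let $\mus\in W$. By \eqref{eq:sum},
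\[ \min_{\pi'}\mu\cdot J(\pi')=\mu\cdot J(\pi)-g(\pi)\ge\mu\cdot J(\pi)-e_{\mus}(\pi)\ge-2\delta N-2\Lambda .\]
Hence $\mu\in\NN$ if $2\delta<c$ and $N$ is large. The bound on $g$ follows from Lemma \ref{lem:minimax} and Lemma \ref{lem:mix} with $\kappa=1$, after intersecting $\NN$ with the neighbourhood given there.
\end{proof}

\subsection{The turnpike property}

For a $\delta$-close trajectory, estimate \eqref{eq:count} still allows a number of excursions proportional to $N$. Efficiency excludes all excursions away from the two ends of the horizon.

\begin{theorem}\label{thm:turnpike}
Assume (C) and (D). For each $\eps>0$ there are $\delta>0$ and $K\in\mathbb N$ such that every weakly efficient $\delta$-close trajectory, of any length $N$ and with any initial state, satisfies
\[ |z_k-z^e|\le\eps\qquad\text{for all }K\le k<N-K .\]
\end{theorem}
\begin{proof}
We first find $c>0$ such that
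\begin{equation}\label{eq:barrier}
\mu\cdot J(\gamma)\ge c\quad\text{for all $\mu\in W$ and all loops $\gamma\notin\Gamma_\eps$.}
\end{equation}
By compactness it suffices to treat $\mu\in W$ near one $\mus\in W$. Put $\kappa=\alpha(\eps)/8$ and $\eta=\eta(\kappa)$, and suppose that $\theta:=B|\mu-\mus|_1\le\min\{\kappa,\alpha(\eta)\}$. Let $|z_k-z^e|>\eps$. Let $a\le k$ be the last and $b>k$ the first time at which the state of $\gamma$ lies in $\BB_\eta(x^e)$. By \eqref{eq:sum},
\[ \mu\cdot J(\gamma[a,b))\ge\sum_{a\le j<b}\bigl(\alpha(|z_j-z^e|)-\theta\bigr)-\kappa\ge5\kappa,\]
since the terms with $j\notin\{a,k\}$ are nonnegative. Each of the two remaining pieces of $\gamma$ is closed to a loop by one link, so it has $\mu\cdot J\ge-\kappa$. Hence $\mu\cdot J(\gamma)\ge3\kappa$, which proves \eqref{eq:barrier}.

Now put $\kappa=c/5$ and $\eta=\eta(\kappa)$. Take $T$ and $\NN$ from Lemma \ref{lem:window} for $E=R_0$ and $L=0$. Choose $\delta$ and $N_0$ so that Lemma \ref{lem:best} applies to $\NN$, and Lemma \ref{lem:piece} applies to $2T+M$ and $\kappa$. Let $K\ge\max\{N_0,T+M\}$.

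Suppose that $|z_k-z^e|>\eps$ for some $K\le k<N-K$. By Lemmas \ref{lem:best} and \ref{lem:window} there are $\eta$-quiet indices $a\in[k-T,k)$ and $b\in[k+M,k+M+T)$. Closing $\pi[a,b)$ with two links, we obtain from \eqref{eq:barrier} that $\mu\cdot J(\pi[a,b))\ge3\kappa$ for all $\mu\in W$. Replacing this piece by a link therefore lowers $\mu\cdot J$ by at least $2\kappa$ for all $\mu\in W$. This contradicts Lemma \ref{lem:piece}.
\end{proof}

\subsection{A necessary and sufficient condition for exactness}

We say that weighted sums are \emph{asymptotically exact at $z^e$} if for each $\eps>0$ there are $\delta>0$ and $N_0$ such that $g(\pi)\le\eps$ for all weakly efficient $\delta$-close trajectories of length $N\ge N_0$.

For continuous $F:\R^n\to\R^s$, consider the stage cost
\[ \ell^F(z)=\ell(z)+F(f(z))-F(x).\]
It has the same equilibrium costs and loop costs as $\ell$. It also has the same dissipativity properties, with storage function $\lambda+\mu\cdot F$. A criterion in terms of dissipativity therefore cannot distinguish between these costs.

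\begin{theorem}\label{thm:exact}
Assume (C) and (D). Then the following are equivalent.
\begin{enumerate}
\item[(i)] $W$ consists of a single weight.
\item[(ii)] For every continuous $F$, weighted sums are asymptotically exact at $z^e$ for the stage cost $\ell^F$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Let $W=\{\mus\}$. Since $\ell^F$ satisfies the same assumptions, we may take $F=0$. For $\kappa\in(0,1]$ we show that there are a neighbourhood $\NN$ of $\mus$ and $N_0$ such that, for all initial states and $N\ge N_0$,
\begin{equation}\label{eq:fill}
\text{for each $\mu\in\NN$ and $y\in\FF_\mu$, some trajectory has cost at most $y+3\kappa\one$.}
\end{equation}
Lemmas \ref{lem:minimax} and \ref{lem:best} then give $g\le3\kappa$.

Take $R$ and $\NN$ from Lemma \ref{lem:mix}. Then take $\eta,L$ from Lemma \ref{lem:exchange} for $R+2$ and $\kappa$. Shrink $\NN$ so that $R|\mu-\mus|_1\le\kappa$ on $\NN$, and so that Lemma \ref{lem:window} applies with $E=1$ and some $T=:N_0$. Given $y\in\FF_\mu$, let $\pi$ be the trajectory from Lemma \ref{lem:mix}. It has an $(\eta,L)$-window. The vector $d=y-J(\pi)+2\kappa\one$ satisfies $\|d\|\le R+2$ and
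\[ \mus\cdot d\ge-e_\mu(\pi)-R|\mu-\mus|_1+2\kappa\ge0 .\]
So $d\in W^*$, and Lemma \ref{lem:exchange} yields \eqref{eq:fill}.

(ii)$\Rightarrow$(i). Suppose that $\mu^0\ne\mu^1$ lie in $W$. Choose $v\in\R^s$ with $\mu^0\cdot v=1$ and $\mu^1\cdot v=-1$. Choose distinct points $x^\pm\ne x^e$ that are reachable from $x^e$ in $M$ steps. Let $\psi:\R^n\to[-1,1]$ be smooth, with $\psi(x^e)=0$ and $\psi(x^\pm)=\pm1$. For $c>0$ put
\[ F=c\,(2\psi v-\psi^2\one).\]
Trajectories starting at $x^e$ have cost $J^F=J+F(x_N)$. They satisfy $\mu^i\cdot J\ge-MB$, because they can be closed to loops.

Among those of length $N\ge2M$, let $\pi$ minimise $\max_{i=0,1}\mu^i\cdot J^F$. It is weakly efficient for $\ell^F$. Comparison with the constant trajectory gives, for $t=\psi(x_N)$,
\[ 0\ge\max_i\mu^i\cdot J^F(\pi)\ge-MB+c(2|t|-t^2)\ge-MB+c|t| .\]
Hence $\|F(x_N)\|\le C_1:=MB(2\|v\|+1)$, independently of $c$ and $N$. It follows that $\mu^0\cdot J(\pi)\le C_1$, so $J^F(\pi)/N\to0$ by \eqref{eq:mean}.

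Define $\pi^\pm$ by replacing the last $2M$ steps of $\pi$ with a trajectory through $x^e$ to $x^\pm$. Since $F(x^+)+F(x^-)=-2c\one$,
\[ \tfrac12\bigl(J^F(\pi^+)+J^F(\pi^-)\bigr)\le J^F(\pi)+(4MB+C_1-c)\one .\]
So the gap of $\pi$ is at least $c-4MB-C_1$ for every $N\ge2M$. For large $c$ this contradicts (ii).
\end{proof}

Strictness in (D) cannot be omitted, even if the supporting weight is unique.

\begin{example}
Let $f(x,u)=u$, $\Y=[-2,2]^2$, $z^e=(1,1)$ and
\[ \ell_{1,2}(x,u)=(x^2-1)^2+(u-x)^2\pm x .\]
The system is dissipative for $\mu=(\frac12,\frac12)$ with $\lambda=0$, and \eqref{eq:rank} holds. So $W$ is this single weight. Dissipativity is not strict, because the equilibrium $(-1,-1)$ has the same weighted cost.

Write $J_{1,2}=Q\pm S$ with $S=\sum_{k<N}x_k$. For $x_0=1$ and $0<t<1/8$, let $\pi$ minimise $Q+|S-(1-t)N|$. It is weakly efficient. A single jump from $1$ to $-1$ shows that the minimum is at most $5$. Hence $\pi$ is $2t$-close for large $N$.

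If all $x_k$ with $k<N$ were at least $\frac12$, we would have $|S-N|\le\sqrt{5N}$, which is false for large $N$. At the first index with $x_k<\frac12$, either $|x_k|\le\frac12$ or the state has jumped by at least $1$. In both cases $Q\ge\frac12$.

The constant trajectory and the immediate jump have $(Q,S)=(0,N)$ and $(4,2-N)$. Their convex combination with the same $S$ as $\pi$ has $Q=2t+o(1)$. Thus $g(\pi)\ge\frac14$ for large $N$, however small $t$ is.
\end{example}

\subsection{Consequences for the whole Pareto front}

We turn to the situation sought in \cite{GKM}, in which strict dissipativity holds for all weights. There, continuity of the optimal steady state in $\mu$ is shown to be necessary for this property. Injectivity of $\mu\mapsto z_\mu$ turns out to decide whether weighted sums asymptotically lose anything.

\begin{corollary}\label{cor:all}
Suppose that for every $\mu\in\Delta$ the system is strictly dissipative at an equilibrium $z_\mu$ satisfying (C).
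\begin{enumerate}
\item[(i)] For each $\eps>0$ there is $K$ such that every weakly efficient trajectory satisfies $|z_k-z_\mu|\le\eps$ for some $\mu$ and all $K\le k<N-K$.
\item[(ii)] If $\mu\mapsto z_\mu$ is injective, there is a sequence $\eps_N\to0$ with the following properties, for all initial states. Every weakly efficient trajectory of length $N$ has $g\le\eps_N$. For every $y\in\mathcal A$, some trajectory has cost at most $y+\eps_N\one$.
\item[(iii)] If $\mu\mapsto z_\mu$ is not injective, the conclusion of (ii) fails for some $\ell^F$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Proposition \ref{prop:D}(i), assumption (D) holds at each $z_\mu$.

(i) Let $\mathcal E$ be the convex hull of the cost vectors of all equilibria. The unique minimiser of $y\mapsto\mu\cdot y$ on $\mathcal E$ is $\ell(z_\mu)$. Let $y^0$ be a limit of mean costs of weakly efficient trajectories with $N\to\infty$. A saddle point of $\mu\cdot(y^0-y)$ on $\Delta\times\mathcal E$ gives a weight $\mu$ with
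\[ y^0-\ell(z_\mu)\ge t\one,\qquad t=\mu\cdot(y^0-\ell(z_\mu)).\]
If $t>0$, steering to $z_\mu$ and waiting there eventually improves all costs. So $t\le0$, and \eqref{eq:mean} at $z_\mu$ gives $y^0=\ell(z_\mu)$. The set of these limits is compact. We cover it by finitely many of the neighbourhoods provided by Theorem \ref{thm:turnpike} and take $K$ large.

(ii) Cover $\Delta$ by finitely many neighbourhoods on which \eqref{eq:fill} holds, and apply Lemma \ref{lem:minimax}.

(iii) This follows from Theorem \ref{thm:exact}.
\end{proof}

\begin{remark}
For $s=2$, the sets $W$ of different equilibria $z_\mu$ are disjoint intervals. So, even without injectivity, the supporting weight is unique at all but countably many of these equilibria.
\end{remark}

\section{Results for MPC without terminal conditions}\label{sec:mpc}

Given $N$ and $\delta$, consider the following scheme.
\begin{quote}
At each time $j$, choose any weakly efficient $\delta$-close trajectory of length $N$ starting at the current state $x(j)$, and apply its first control $u(j)$.
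\end{quote}
There is no terminal cost or terminal constraint, and successive choices need not be related. We write $z(j)=(x(j),u(j))$.

\begin{theorem}\label{thm:mpc}
Assume (C) and (D) with $W=\{\mus\}$. There are $\beta\in\mathcal{KL}$ and $\sigma\in\mathcal K_\infty$ such that for each $\eps>0$ there are $\delta>0$ and $N_0$ with the following properties. For $N\ge N_0$ a choice is possible at every state in $\X$, and every closed loop satisfies:
\begin{enumerate}
\item[(i)] $|z(j)-z^e|\le\max\{\beta(|x(0)-x^e|,j),\eps\}$ for all $j\ge0$;
\item[(ii)] $\limsup_{j\to\infty}\bigl\|\frac1j\sum_{k<j}\ell(z(k))-y^e\bigr\|\le\eps$;
\item[(iii)] for every $j\ge1$ and every trajectory $\pi$ of length $j$ from $x(0)$, with final state $x_j$,
\[ \sum_{k<j}\ell_{\mus}(z(k))\le\mus\cdot J(\pi)+j\eps+\sigma(|x(j)-x^e|)+\sigma(|x_j-x^e|).\]
\end{enumerate}
\end{theorem}

By (iii), no trajectory improves all closed-loop costs by more than the error terms. This is a multiobjective form of the transient optimality in \cite{GS2014}.

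\begin{proof}
Steering to $x^e$ and waiting has cost at most $MB\one$. By compactness some efficient competitor is at least as good in every cost. By \eqref{eq:mean} it is $\delta$-close for large $N$, uniformly in the initial state. So a choice is possible.

Let $H(x)$ be the infimum of $\mus\cdot J$ over all trajectories, of any length, from $x$ to $x^e$. Put $V=H+\lambda-\lambda(x^e)$. Both functions are bounded. By \eqref{eq:sum} and the existence of links, both tend to $0$ as $x\to x^e$ and vanish at $x^e$. Hence there are $\sigma,\bar\alpha\in\mathcal K_\infty$ with
\[ |H(x)|\le\sigma(|x-x^e|),\qquad\alpha(|x-x^e|)\le V(x)\le\bar\alpha(|x-x^e|).\]
We claim that for each $\kappa>0$, if $\delta$ is small and $N$ is large, every weakly efficient $\delta$-close $\pi$ satisfies
\begin{equation}\label{eq:step}
\ell_{\mus}(z_0)+H(x_1)\le H(x_0)+5\kappa .
\end{equation}

Let $\eta=\eta(\kappa)$, and take a trajectory from $x_0$ to $x^e$ with $\mus\cdot J\le H(x_0)+\kappa$. By \eqref{eq:count}, its state enters $\BB_\eta(x^e)$ within $T_0=(MB+\kappa+2\Lambda)/\alpha(\eta)$ steps. By \eqref{eq:sum}, the part after this entry has $\mus\cdot J\ge-\kappa$. We replace that part by a link. This shows that any point of $\BB_\eta(x^e)$ can be reached from $x_0$, in any number $b\ge T_0+M$ of steps, with $\mus\cdot J\le H(x_0)+3\kappa$.

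By Theorem \ref{thm:turnpike} we can fix such a $b\ge2$, independent of $\pi$, for which the state $x_b$ of $\pi$ lies in $\BB_\eta(x^e)$. Since $W=\{\mus\}$, Lemma \ref{lem:piece} gives
\[ \mus\cdot J(\pi[0,b))\le H(x_0)+4\kappa .\]
A link from $x_b$ to $x^e$ gives $H(x_1)\le\mus\cdot J(\pi[1,b))+\kappa$. Together these prove \eqref{eq:step}.

Summing \eqref{eq:step} along the closed loop and using $H(x(0))\le\mus\cdot J(\pi)+H(x_j)$ proves (iii) when $5\kappa\le\eps$.

For (i) we use the usual practical Lyapunov argument. With $v_j=V(x(j))$, inequality \eqref{eq:step} implies
\[ v_{j+1}\le v_j-\alpha(|z(j)-z^e|)+5\kappa\le v_j-\chi(v_j)+5\kappa,\qquad\chi=\alpha\circ\bar\alpha^{-1}.\]
Put $r=\chi^{-1}(10\kappa)+5\kappa$ and $\rho(v)=\max_{0\le w\le v}(w-\chi(w)/2)$. The function $\rho$ is continuous and nondecreasing, with $0\le\rho(v)<v$ for $v>0$. Distinguishing whether $\chi(v_j)\ge10\kappa$, we find $v_{j+1}\le\max\{\rho(v_j),r\}$. Hence $v_j\le\max\{\rho^j(v_0),r\}$, where $\rho^j$ is the $j$-th iterate. It follows that
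\[ \alpha(|z(j)-z^e|)\le v_j+5\kappa\le2\max\bigl\{\rho^j\bigl(\bar\alpha(|x(0)-x^e|)\bigr),r\bigr\}.\]
The first entry of the maximum is bounded by a $\mathcal{KL}$ function independent of $\kappa$, and $r\to0$ as $\kappa\to0$. This proves (i). Statement (ii) follows from (i), applied with a smaller $\eps$, and the continuity of $\ell$.
\end{proof}

Common scalarisations produce $\delta$-close solutions automatically.

\begin{corollary}\label{cor:scal}
Under the assumptions of Theorem \ref{thm:mpc}, its conclusions hold for all sufficiently large $N$ if in each step one takes any solution of either of the following problems.
\begin{enumerate}
\item[(a)] Minimise $\phi(J/N)$. Here $\phi:\R^s\to\R$ is continuous, $y<y'$ implies $\phi(y)<\phi(y')$, and $\phi(y)\le\phi(y^e)$ implies $\mus\cdot y\le\mus\cdot y^e$. An example is $\phi(y)=\max_i(y_i-y^e_i)$.
\item[(b)] Minimise $J_1$ subject to $J_i\le Ny_i^e$ for $i=2,\dots,s$, provided that $\mus_1>0$.
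\end{enumerate}
\end{corollary}
\begin{proof}
Solutions of both problems are weakly efficient. It remains to show that their mean costs tend to $y^e=0$, uniformly in the initial state. Let $\pi^0$ steer to $x^e$ and wait there.

In (a), comparison with $\pi^0$ shows that every limit $y$ of mean costs has $\phi(y)\le\phi(0)$. Then $\mus\cdot y\le0$, and \eqref{eq:mean} applies.

In (b), apply Lemma \ref{lem:exchange} to $\pi^0$ with $\kappa=1$ and $d=(MB+1)(1/\mus_1,-1,\dots,-1)\in W^*$. For large $N$ this gives a feasible trajectory with $J_1$ bounded above independently of $N$. So $\mus\cdot J$ is bounded above at the solutions, and \eqref{eq:mean} applies again.
\end{proof}

\begin{remark}
In the situation of Corollary \ref{cor:all}(ii), every convex $\phi$ with the monotonicity in (a) qualifies, and neither $y^e$ nor $\mus$ needs to be known. Indeed, let $y$ minimise $\phi$ on $\mathcal E$. There is a subgradient $\xi$ of $\phi$ at $y$ such that $y$ also minimises $\xi\cdot y'$ over $y'\in\mathcal E$. Monotonicity gives $\xi\ge0$ and $\xi\ne0$. For $\mus=\xi/|\xi|_1$ we get $y=\ell(z_{\mus})$, and the subgradient inequality gives the last condition in (a). So the closed loop practically stabilises the equilibrium that is best for $\phi\circ\ell$.
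\end{remark}

Uniqueness of the supporting weight cannot be dropped from Theorem \ref{thm:mpc}. The reason is the known fact that switching between cost functions can destabilise MPC, cf.\ \cite{MA}.

\begin{example}\label{ex:cycle}
Let $x=(x',x'')$, $u=(u',u'')$, $f(x,u)=u$, $\Y=[-2,2]^4$ and
\[ \ell_1=(u'-x'')^2+(u'')^2,\qquad\ell_2=(u')^2+(u''-x')^2 .\]
The system is strictly dissipative at $0$ for $\ell_1$, with $\lambda=(x')^2/4+(x'')^2/2$. By symmetry the same holds for $\ell_2$, and hence for all weights. So (C) and (D) hold with $W=\Delta$.

From $(0,1)$, the only trajectory with $J_1=0$ moves to $(1,0)$ and then stays at $0$. It is efficient and has cost $(0,2)$ for $N\ge2$. Symmetrically, an efficient trajectory from $(1,0)$ with cost $(2,0)$ first moves to $(0,1)$. Both are $2/N$-close. Selecting them alternately gives a closed loop of period two with mean cost $(\frac12,\frac12)$, for every horizon $N\ge2$.
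\end{example}

\section{Results for smooth data}\label{sec:smooth}

We now add a nondegeneracy assumption like that in \cite[Theorem 4.4]{GKM}.
\begin{itemize}
\item[(S)] $z^e\in\operatorname{int}\Y$, the maps $f$ and $\ell$ are $C^2$ near $z^e$, and the linearisation at $z^e$ is controllable. For each $\mu\in W$, the storage function in (D) is $C^2$ near $x^e$ and $\nabla^2\tell(z^e)$ is positive definite.
\end{itemize}
The first part of the next theorem is an analogue, for all efficient solutions, of the exponential turnpike theorems for one objective, such as \cite{DGSW}. The equilibrium in the estimate depends on the solution.

\begin{theorem}\label{thm:smooth}
Assume (C), (D) and (S). There are $\delta,C>0$ and $\vartheta\in(0,1)$ such that every weakly efficient $\delta$-close trajectory $\pi$ of length $N$ has the following properties.
\begin{enumerate}
\item[(i)] There is a weight $\mu$, with unique optimal equilibrium $z_\mu$, such that
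\[ |z_k-z_\mu|\le C\vartheta^{\min\{k,N-k\}}\qquad\text{for }0\le k<N .\]
\item[(ii)] If the rank condition \eqref{eq:rank} holds, then $g(\pi)\le C/N$.
\end{enumerate}
\end{theorem}
\begin{proof}
By enlarging $C$ we may assume that $N$ is large. Constants denoted by $C$ may change from line to line. They do not depend on $N$, $\pi$ or $\mu$.

\emph{Step 1: nearby weights.} Fix $\mus\in W$ with storage function $\lambda$. We use the linear correction of $\lambda$ from \cite{MAA,GKM}. Put $\hat\ell_\mu(z)=\ell_\mu(z)+\lambda(x)-\lambda(f(z))$. For $\mu=\mus$, the system
\[ \nabla\hat\ell_\mu(z)+Dh(z)^\top\nu=0,\qquad h(z)=0\]
has the solution $(z^e,0)$. Its Jacobian there is invertible by (S). For $\mu$ near $\mus$, the implicit function theorem gives a locally unique solution $(z_\mu,\nu_\mu)$ depending continuously on $\mu$. Write $z_\mu=(x_\mu,u_\mu)$ and define
\[ \lambda_\mu(x)=\lambda(x)+\nu_\mu\cdot x,\qquad
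\tell_\mu(z)=\ell_\mu(z)-\ell_\mu(z_\mu)+\lambda_\mu(x)-\lambda_\mu(f(z)).\]
Both $\tell_\mu$ and its gradient vanish at $z_\mu$. For $\mu$ near $\mus$, we have $\nabla^2\tell_\mu\ge cI$ on a fixed ball around $z^e$, with $c>0$. Outside this ball $\tell_\mu>0$, because $\tell_\mu\to\tell$ uniformly as $\mu\to\mus$. So the system is dissipative for $\mu$ at $z_\mu$, and $z_\mu$ is the unique optimal equilibrium.

Let $W_c$ be the set of weights $\mu$ with $\nabla\ell_\mu(z^e)+Dh(z^e)^\top p=0$ for some $p$. It is convex and contains $W$. The vector $p$ is unique and continuous in $\mu$. So for $\mu\in W_c$ near $\mus$, local uniqueness gives $z_\mu=z^e$, and hence $\mu\in W$. Thus $W$ is open and closed in $W_c$, which shows $W_c=W$.

\emph{Step 2: extremals.} Call a trajectory of length $T\ge2n$ in $\BB_\eta(z^e)$ a \emph{$\mu$-extremal} if there are $p_0,\dots,p_T\in\R^n$ with
\begin{equation}\label{eq:adj}
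\nabla\ell_\mu(z_k)+(p_k,0)-Df(z_k)^\top p_{k+1}=0,\qquad0\le k<T .
\end{equation}
For small $\eta$ and arbitrary $q_a,\dots,q_{a+n}\in\R^n$ we have
\begin{equation}\label{eq:obs}
\max_{a\le k\le a+n}|q_k|\le C\max_{a\le k<a+n}\bigl|(q_k,0)-Df(z_k)^\top q_{k+1}\bigr| .
\end{equation}
Indeed, if $z_k\equiv z^e$ and the right-hand side vanishes, then $q_{a+n}$ annihilates the controllability matrix, so all $q_k$ vanish. The resulting estimate persists under small perturbations.

Consider a $\mu$-extremal with $\mu$ near $\mus$. Put $w_k=z_k-z_\mu$, $\xi_k=x_k-x_\mu$ and $q_k=p_k-\nabla\lambda_\mu(x_k)$. Then \eqref{eq:adj} holds with $\tell_\mu$ and $q_k$ in place of $\ell_\mu$ and $p_k$. By \eqref{eq:obs}, the vectors $q_a,\dots,q_{a+n}$ are bounded by $C\max_{a\le k<a+n}|w_k|$. We multiply the equation by $w_k$ and use $\xi_{k+1}=Df(z_k)w_k+O(|w_k|^2)$. This gives
\[ c|w_k|^2\le\nabla\tell_\mu(z_k)\cdot w_k\le q_{k+1}\cdot\xi_{k+1}-q_k\cdot\xi_k+C|q_{k+1}||w_k|^2 .\]
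For small $\eta$ and $|\mu-\mus|_1$, the last term is at most $\frac c2|w_k|^2$. Summing over $a\le k<b$, where $b-a\ge2n$, and using $|\xi_b|\le C|w_{b-1}|$, we obtain
\[ \sum_{a\le k<b}|w_k|^2\le C\Bigl(\sum_{a\le k<a+n}|w_k|^2+\sum_{b-n\le k<b}|w_k|^2\Bigr).\]
Thus $E_j=\sum_{jn\le k<T-jn}|w_k|^2$ satisfies $E_0\le C$, and $E_j\le C(E_j-E_{j+1})$ as long as $T\ge2(j+1)n$. The $E_j$ therefore decay geometrically, and
\begin{equation}\label{eq:decay}
|z_k-z_\mu|\le C\vartheta^{\min\{k,T-k\}} .
\end{equation}
Since $W$ is compact, \eqref{eq:decay} holds with common $\eta$, $C$ and $\vartheta$ for all $\mu$ in a neighbourhood $\NN$ of $W$.

\emph{Step 3: proof of (i).} By Theorem \ref{thm:turnpike}, for suitable $\delta$ and $K$ the piece $\pi[K,N-K)$ lies in $\BB_\eta(z^e)\subset\operatorname{int}\Y$. It is weakly efficient among the trajectories with the same endpoints and the same length $T=N-2K$. The Fritz John conditions give \eqref{eq:adj} with $\mu\ge0$ and $(\mu,p_0,\dots,p_T)\ne0$. By \eqref{eq:obs} we have $\mu\ne0$. We normalise to $\mu\in\Delta$, and then $|p_k|\le C$. Averaging \eqref{eq:adj} over $k$ yields a bounded $\bar p$ with
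\[ |\nabla\ell_\mu(z^e)+Dh(z^e)^\top\bar p|\le C(\eta+1/T).\]
Since $W_c=W$, compactness gives $\mu\in\NN$ once $\eta$ is small and $T$ is large. Now \eqref{eq:decay} proves (i). The first and last $K$ steps are absorbed in the constant.

\emph{Step 4: proof of (ii).} By Proposition \ref{prop:D}(ii), $W=\{\mus\}$. Let $\mu$ now denote a best weight of $\pi$. By Lemma \ref{lem:best} it lies in any prescribed neighbourhood of $\mus$ if $\delta$ is small and $N$ is large. Let $y\in\FF_\mu$ be the point from Lemma \ref{lem:minimax}.

Every $\mu$-optimal trajectory has $\mus\cdot J\le MB+BN|\mu-\mus|_1$. So by \eqref{eq:count} it satisfies the closeness hypothesis of Theorem \ref{thm:turnpike}. Its middle piece is a $\mu$-extremal, since \eqref{eq:obs} excludes abnormal multipliers. By \eqref{eq:decay} its cost is $N\ell(z_\mu)+O(1)$. Hence, for a fixed $\mu$-optimal competitor $\pi^1$, the vector $d=y-J(\pi^1)$ satisfies
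\[ \|d\|\le C,\qquad\mu\cdot d=0 .\]

Near $z^e$ the equilibria form a $C^2$ manifold. The derivative of $\ell$ along this manifold at $z_\mu$ has its range in $\mu^\perp$. By \eqref{eq:rank} and continuity, it maps onto $\mu^\perp$ with a uniformly bounded right inverse. Let $L=\lceil N/3\rceil$. Then there is an equilibrium $z'$ with
\[ |z'-z_\mu|\le C/N,\qquad\ell(z')=\ell(z_\mu)+d/L+O(N^{-2}).\]

By \eqref{eq:decay}, the piece $\pi^1[L,2L)$ and its endpoints are exponentially close to the equilibrium $z_\mu$. We replace this piece by $n$ steps to $z'$, a stay at $z'$, and $n$ steps back to its final state. By controllability of the linearisation and the implicit function theorem, the connecting steps can be chosen within $C/N$ of $z_\mu$. The new piece costs $L\ell(z_\mu)+d+O(1/N)$, and the old one costs $L\ell(z_\mu)+O(1/N)$. The resulting competitor has cost $y+O(1/N)$. Lemma \ref{lem:minimax} gives $g(\pi)\le C/N$.
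\end{proof}

\begin{remark}
Suppose that the assumptions of Corollary \ref{cor:all} hold and that (S) holds at every $z_\mu$. The covering argument used there extends (i) to all weakly efficient trajectories. The same is true of (ii) if \eqref{eq:rank} holds at every $z_\mu$.
\end{remark}

The last example shows that the rate $1/N$ is attained. It also exhibits both alternatives of Theorem \ref{thm:exact}.

\begin{example}
Let $f(x,u)=u$, $\Y=[-1,1]^2$, $a\in\{0,1\}$ and
\[ \ell_{1,2}(x,u)=2x^2-u^2\pm\bigl(2u-(2-a)x\bigr).\]
Put $c=\mu_1-\mu_2$, $x_\mu=-ca/2$ and $z_\mu=(x_\mu,x_\mu)$. The storage function $\lambda(x)=-x^2+2cx-\frac12(x-x_\mu)^2$ gives $\tell(z)=\frac12|z-z_\mu|^2$. So (C), (D) and (S) hold at every $z_\mu$. For $x_0=0$ and $\Sigma=\sum_{k=1}^{N-1}x_k$ we have
\[ J_{1,2}=\sum_{k=1}^{N-1}x_k^2-x_N^2\pm(a\Sigma+2x_N).\]
The minimum of $\mu\cdot J$ is at most $-1$ for all weights, with equality for $c=0$. We consider minimisers of $\max\{J_1,J_2\}$, which are weakly efficient.

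For $a=0$, all weights share the equilibrium $0$. Here $\max\{J_1,J_2\}\ge2|x_N|-x_N^2\ge0$, so the zero trajectory is a minimiser. Its gap equals $1$ for every $N$.

For $a=1$, condition \eqref{eq:rank} holds, and
\[ \max\{J_1,J_2\}\ge\frac{\Sigma^2}{N-1}-x_N^2+|\Sigma+2x_N| .\]
For $N\ge5$ the right-hand side is minimal at $x_N=1$, $\Sigma=-2$. Equality holds if $x_1=\dots=x_{N-1}=-2/(N-1)$. This trajectory has $J_1=J_2=-1+4/(N-1)$, so its gap is exactly $4/(N-1)$.
\end{example}

\section{Conclusion}\label{sec:con}

Under compactness and controllability assumptions, strict dissipativity for the supporting weights of an equilibrium describes all efficient solutions with nearby mean cost. They have the turnpike property. If the supporting weight is unique, they are asymptotically optimal for weighted sums, and any of them may be used in MPC without terminal conditions.

Two limitations remain. For merely continuous data we give no explicit values for the required horizon and tolerance. Moreover, the rank condition \eqref{eq:rank} can hold only if $s\le m+1$, so several supporting weights must be expected when there are many objectives and few inputs. The turnpike results still apply in that case, but Example \ref{ex:cycle} shows that the selection in MPC must then in general be restricted further.

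\end{document}
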